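\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\Large\bf Exact solution of the random bipartite matching model\\[1mm]
with Gompertz interactions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We compute the average minimum energy of the random bipartite matching
model, at every finite size, for independent interactions with the Gompertz
tail $\exp[-(e^{\theta t}-1)/\theta]$, $\theta>0$. The formula allows
rectangular matrices, incomplete matchings, row and column weights, and any
pattern of zeros. As $\theta\to0$ it becomes the Parisi formula and its known
generalizations, and like them it is a sum over submatrices of functions of
their total weights. We also show that formulas of this form go no further.
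Among non-degenerate distributions on $[0,\infty)$ with finite mean and with
$0$ in the support, only the exponential and Gompertz ones have such a
formula for the $2\times2$ matrix with one zero. For square-integrable
densities that are positive exactly on an interval, the same is true of the
$2\times2$ matrix without zeros.
\end{abstract}

\section{The Model}

Let $J$ be an $m\times n$ matrix of independent non-negative interactions,
and let $1\le k\le\min(m,n)$. A $k$-matching is a set of $k$ positions, no
two in the same row or column. Its energy is the sum of the entries in these
positions, and $C_k(J)$ denotes the minimum energy. Row $i$ carries a weight
$a_i>0$ and column $j$ a weight $b_j>0$. The entries in a prescribed set $Z$
of positions are zero, and the others satisfy
\begin{equation}\label{model}
\Prob(J_{ij}>t)=S(t)^{a_ib_j},
\end{equation}
where $S$ is the tail of a fixed distribution on $[0,\infty)$. For integer
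weights, $J_{ij}$ is thus the smallest of $a_ib_j$ independent samples. The
problem is to find $\E\,C_k(J)$. When $k=m=n=N$, all weights equal $1$ and
$Z$ is empty, we write $E_N$ for this average.

For the exponential distribution, $S(t)=e^{-t}$, M\'ezard and Parisi
\cite{MP} predicted that $E_N\to\zeta(2)$, and Aldous \cite{Al} proved it.
Parisi \cite{P} conjectured that
\begin{equation}\label{parisi}
E_N=\sum_{l=1}^N\frac1{l^2}.
\end{equation}
Dotsenko \cite{D} approached (\ref{parisi}) by subtracting the row minima one
at a time, which leads to matrices with zeros along the diagonal (see also
\cite{W11}). We return to one step of his argument at the end of Section 2.
Complete proofs were given by Linusson and W\"astlund \cite{LW} and by Nair,
Prabhakar and Sharma \cite{NPS}.

The extensions of (\ref{parisi}) proposed by Coppersmith and Sorkin \cite{CS}
and by Buck, Chan and Robbins \cite{BCR} are contained in the following
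result, which we shall use. Call rows and columns \emph{lines}. For a set $A$
of rows and a set $B$ of columns, let $\rho(A,B)$ be the least size of a set
of lines that contains $A$ and $B$ and covers all positions of $Z$. Draw row
$i$ from an urn at an exponential time of rate $a_i$, and column $j$ at an
exponential time of rate $b_j$, all independently. Let $A_x$ be the set of
rows drawn by time $x$, and $B_y$ the set of columns drawn by time $y$. The
main theorem of \cite{W05} says that, for $S(t)=e^{-t}$ and all $k,m,n$,
weights and $Z$,
\begin{equation}\label{urn}
\E\,C_k(J)=\int_0^\infty\!\!\int_0^\infty
\Prob\big[\rho(A_x,B_y)<k\big]\,dx\,dy
=\sum_{U,V}\frac{c_k(U,V)}{a(U)\,b(V)}.
\end{equation}
Here $U$ and $V$ run over the non-empty sets of rows and of columns, $a(U)$
and $b(V)$ are their total weights, and, with a bar for the complement,
\begin{equation}\label{coef}
c_k(U,V)=\sum_{U'\subseteq U,\;V'\subseteq V}
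(-1)^{|U\setminus U'|+|V\setminus V'|}\;
\one\big[\rho(\overline{U'},\overline{V'})<k\big].
\end{equation}

Dotsenko remarked that his solution is confined to the exponential
distribution, because it needs invariance under shifts. The later explicit
finite-size results known to us, up to the recent computation of the moment
generating function \cite{W26}, also assume this distribution. For general
distributions, Xu \cite{Xu} has expressed the average for a square matrix
with independent, identically distributed rows as an integral, over an
$(N-1)$-dimensional simplex, of the value of a semi-discrete transport
problem. That identity leaves the transport problem to be solved, and it does
not cover general zero patterns or unequal row weights.

We ask for which distributions a formula like (\ref{urn}) exists. Consider
the Gompertz family
\begin{equation}\label{gomp}
S_\theta(t)=\exp\Big(-\frac{e^{\theta t}-1}{\theta}\Big)\quad(\theta>0),
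\qquad S_0(t)=e^{-t}.
\end{equation}
If $\xi_{ij}$ is exponential of rate $a_ib_j$, then
$\theta^{-1}\log(1+\theta\xi_{ij})$ has the tail $S_\theta^{a_ib_j}$. So this
is also the model in which one keeps the exponential matrix and minimizes the
product $\prod(1+\theta\xi_{ij})$ in place of the sum. The answers will
involve the integrals
\begin{equation}\label{I}
I_r(s)=\int_0^\infty(1-e^{-\theta t})^r\,S_\theta(t)^s\,dt
=\int_0^\infty\frac{(\theta x)^r\,e^{-sx}}{(1+\theta x)^{r+1}}\,dx .
\end{equation}
At $\theta=0$ we have $I_0(s)=1/s$, and $I_r(s)=0$ for $r\ge1$.

Clearly $E_1=I_0(1)$. For $N=2$ the two row minima contribute $2I_0(2)$. If
they lie in the same column, one pays in addition the smaller of the two gaps
within the rows. Since
$S_\theta(s+t)=S_\theta(t)S_\theta(s)^{\exp(\theta t)}$, we have
$\Prob(J_{11}-J_{12}>t)=S_\theta(t)/(1+e^{\theta t})$. Partial fractions in
the variable $x$ of (\ref{I}) then give
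\begin{equation}\label{two}
E_2=2I_0(2)+2\int_0^\infty\frac{S_\theta(t)^2\,dt}{(1+e^{\theta t})^2}
=4I_0(2)-3I_0(4)+I_1(4).
\end{equation}
The general solution differs from (\ref{urn}) by one Poisson variable.

\noindent{\bf Theorem 1.} {\it Let $S=S_\theta$ with $\theta\ge0$. For all
$k\le\min(m,n)$, all positive weights and every set $Z$ of zeros,
\begin{equation}\label{main}
\E\,C_k(J)=\int_0^\infty\!\!\int_0^\infty
\Prob\big[\rho(A_x,B_y)+\Pi_{\theta xy}<k\big]\,dx\,dy,
\end{equation}
where $\Pi_{\theta xy}$ is a Poisson variable of mean $\theta xy$,
independent of the urns. Equivalently,
\begin{equation}\label{sum}
\E\,C_k(J)=\sum_{U,V}\;\sum_{r=0}^{k-1}c_{k-r}(U,V)\,
I_r\big(a(U)\,b(V)\big).
\end{equation}
In particular,
\begin{equation}\label{square}
E_N=\sum_{i,j=1}^N\binom Ni\binom Nj\sum_{r=0}^{i+j-N-1}
(-1)^{i+j-N-1-r}\binom{i+j-1}{N+r}\,I_r(ij).
\end{equation}}

Equation (\ref{square}) reproduces (\ref{two}), and its next case is
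\[
E_3=6I_0(3)+9I_0(4)-24I_0(6)+6I_1(6)+10I_0(9)-5I_1(9)+I_2(9),
\]
which equals $49/36$ at $\theta=0$.

Both (\ref{urn}) and (\ref{sum}) are sums over submatrices in which each term
depends on the weights only through the total weight of the submatrix. Take
$k=m=n=2$, column weights $1$ and row weights $\alpha,\beta$. Any formula of
this kind, whatever functions it uses, then gives
\begin{equation}\label{form}
\E\,C_2(J)=g_1(\alpha)+g_2(\beta)+g_3(\alpha+\beta)
\qquad\text{for all integers }\alpha,\beta\ge1 .
\end{equation}
This requirement alone singles out the family (\ref{gomp}).

\noindent{\bf Theorem 2.} {\it Let $S$ be the tail of a distribution on
$[0,\infty)$ with finite mean, whose support contains $0$ and at least one
other point.

(a) Let $Z=\{(1,1)\}$. Then (\ref{form}) holds for some functions
$g_1,g_2,g_3$ if and only if $S=S_\theta^\lambda$ for some $\theta\ge0$ and
$\lambda>0$.

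(b) The same equivalence holds for $Z=\emptyset$, provided that the
distribution has a square-integrable density which is positive on an interval
$(0,T)$, $T\le\infty$, and zero elsewhere.}

For example, the uniform distribution fails (\ref{form}) in both cases. The
geometric distribution on $\{0,1,2,\dots\}$ fails it in case (a), although it
is invariant under integer shifts. Theorem 2 concerns only formulas that
imply (\ref{form}); it does not exclude closed expressions of other kinds.

To prove Theorem 1 we build the Gompertz model inside the exponential one, by
attaching a long diagonal of zeros like those in \cite{D}. The link between
such diagonals and shortest paths is classical; for random matchings see
\cite{W06,LW07}. The factor $e^{\theta t}$ comes from the exponential growth
of the number of short paths, familiar from first-passage percolation on the
complete graph \cite{Ja}.

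\section{The Proof}

The case $\theta=0$ is (\ref{urn}), so let $\theta>0$. Start with an
\emph{exponential} $m\times n$ matrix with the given weights and zeros. Add
$L$ new rows and $L$ new columns, each of weight
\begin{equation}
\eps=\sqrt{\theta/L}.
\end{equation}
Put zeros on the diagonal of the new $L\times L$ block. All other new entries
are independent and exponential, with rate equal to the product of the row
and column weights:
\begin{equation}\label{big}
J^{(L)}=
\begin{array}{|c||c|c|c|c|}
\hline
\text{old block}&\phantom{0}&\phantom{0}&\cdots&\phantom{0}\\
\hline\hline
&0&&\cdots&\\ \hline
&&0&\cdots&\\ \hline
\vdots&\vdots&\vdots&\ddots&\vdots\\ \hline
&&&\cdots&0\\ \hline
\end{array}
\end{equation}
We compute the limit of $\E\,C_{k+L}(J^{(L)})$ as $L\to\infty$ in two ways.

First apply (\ref{urn}) to $J^{(L)}$. Each new zero is the only zero in its
row and in its column. These two lines therefore contribute $2$ to the
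smallest cover if both have been drawn, and $1$ otherwise. Hence the quantity
$\rho$ of the enlarged matrix equals $\rho(A_x,B_y)+L+W$, where $W$ is
independent of $A_x,B_y$ and is binomial with $L$ trials and success
probability $(1-e^{-\eps x})(1-e^{-\eps y})$. Since $L\eps^2=\theta$, the
variable $W$ converges in law to $\Pi_{\theta xy}$. The integrand is bounded
by $\Prob[\rho(A_x,B_y)<k]$, which is integrable by (\ref{urn}). Dominated
convergence gives
\begin{equation}\label{first}
\lim_{L\to\infty}\E\,C_{k+L}(J^{(L)})=\int_0^\infty\!\!\int_0^\infty
\Prob\big[\rho(A_x,B_y)+\Pi_{\theta xy}<k\big]\,dx\,dy .
\end{equation}

For the second computation, view (\ref{big}) as a directed graph. The old
rows are \emph{sources} and the old columns are \emph{sinks}. The $l$-th new
row and the $l$-th new column together form one vertex, called a
\emph{relay}. Each position of the matrix is an arc from its row to its
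column, with length equal to the entry, so the new zeros are loops. A
\emph{route} is a directed path from a source to a sink without repeated
vertices.

A $(k+L)$-matching is a set of $k+L$ arcs with at most one arc entering and
at most one arc leaving each vertex. It is thus a disjoint union of paths and
cycles. A route has one more arc than it has relays, and any other component
has at most as many arcs as relays. So the matching contains at least $k$
routes. Conversely, $k$ vertex-disjoint routes and the loops at all unused
relays form a $(k+L)$-matching. As the lengths are non-negative,
$C_{k+L}(J^{(L)})$ is the least total length of $k$ vertex-disjoint routes.

Let $D_{ij}$ be the length of a shortest route from source $i$ to sink $j$.
Then $D_{ij}=0$ on $Z$, and $C_{k+L}(J^{(L)})\ge C_k(D)$. In Appendix A we
prove two facts about the limit $L\to\infty$:
\begin{itemize}
\item[(A1)] For each fixed $\tau$, with probability tending to $1$, no two
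distinct routes of length at most $\tau$ share a relay.
\item[(A2)] The $D_{ij}$ with $(i,j)\notin Z$ converge jointly in law to
independent variables with tails $S_\theta^{a_ib_j}$.
\end{itemize}
Suppose that the event in (A1) occurs and that all $D_{ij}\le\tau$. Shortest
routes for the $k$ positions of an optimal matching of $D$ are then
vertex-disjoint, so $C_{k+L}(J^{(L)})=C_k(D)$. Since $\tau$ may be taken
arbitrarily large, this equality has probability tending to $1$. By (A2) and
the continuity of $C_k$, the variable $C_{k+L}(J^{(L)})$ converges in law to
$C_k(J)$, where $J$ is the Gompertz matrix of Theorem 1. It is also bounded
by the sum of the entries of the old block, an integrable variable whose law
does not depend on $L$. Hence the averages converge, and (\ref{first}) proves
(\ref{main}).

To obtain (\ref{sum}), apply M\"obius inversion to (\ref{coef}). The
indicator $\one[\rho(A,B)<k]$ is the sum of $c_k(U,V)$ over
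$U\subseteq\overline A$ and $V\subseteq\overline B$, so that
\begin{equation}
\Prob\big[\rho(A_x,B_y)<k-r\big]
=\sum_{U,V}c_{k-r}(U,V)\,e^{-a(U)x-b(V)y}.
\end{equation}
Terms with $U$ or $V$ empty vanish, because $\rho\ge k$ when all rows or all
columns are included. Now sum over the values $r$ of the Poisson variable and
use
\begin{equation}\label{double}
\int_0^\infty\!\!\int_0^\infty
e^{-ax-by-\theta xy}\,\frac{(\theta xy)^r}{r!}\,dy\,dx
=\int_0^\infty\frac{(\theta x)^r\,e^{-ax}}{(b+\theta x)^{r+1}}\,dx=I_r(ab).
\end{equation}
This gives (\ref{sum}). In the square case without zeros, let $|U|=i$,
$|V|=j$ and $d=i+j-N-1-r$. Then $c_{N-r}(U,V)$ vanishes for $d<0$, and
otherwise
\[
c_{N-r}(U,V)=\sum_{l=0}^{d}(-1)^l\binom{i+j}{l}=(-1)^d\binom{i+j-1}{d}.
\]
This gives (\ref{square}) and completes the proof of Theorem 1.

The ``if'' parts of Theorem 2 follow from (\ref{sum}) with both column
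weights equal to $\lambda$. The ``only if'' parts are proved in Appendix B.

\vspace{3mm}

We end this section with three consequences of Theorem 1.

\emph{The thermodynamic limit.} If $\theta/N\to c\in[0,\infty)$, then
\begin{equation}\label{thermo}
E_N\longrightarrow
\text{area}\,\big\{(x,y)\in(0,\infty)^2:\ e^{-x}+e^{-y}>1+cxy\big\}.
\end{equation}
Indeed, here $\rho=|A_x|+|B_y|$, so by the law of large numbers the integrand
of (\ref{main}) tends almost everywhere to the indicator of this region. It
is bounded by the integrand for $\theta=0$. The latter converges in $L^1$ by
Scheff\'e's lemma, since its integral (\ref{parisi}) tends to $\zeta(2)$,
which is the area for $c=0$. So the limit may be taken under the integral.

\emph{Gumbel interactions.} Let $Z$ be empty, and let the $\xi_{ij}$ be
independent and exponential of rate $a_ib_j$. Let $X_l$ and $Y_l$ be the
times at which the $l$-th row and the $l$-th column leave their urns. With
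$\psi$ the digamma function,
\begin{equation}\label{gumbel}
\E\,C_k(\log\xi)=\sum_{l=1}^k\big[\E\log X_l+\E\log Y_l-\psi(l)\big].
\end{equation}
To see this, write $J=\theta^{-1}\log(1+\theta\xi)$ and let
$\theta\to\infty$. By dominated convergence,
$\theta\,\E\,C_k(J)-k\log\theta=\E\,C_k(\log(\xi+1/\theta))$ tends to the
left side of (\ref{gumbel}). In (\ref{main}), use $\theta xy$ as a variable
in place of $y$. The value $\Pi=r$ contributes to $\theta\,\E\,C_k(J)$ the
amount
\[
\E\int_0^\infty\one\big[\,|A_x|+|B_{\delta/x}|<l\,\big]\,\frac{dx}{x},
\qquad l=k-r,\quad\delta=\Gamma/\theta,
\]
where $\Gamma$ is an independent gamma variable of shape $r+1$. The indicator
vanishes outside the interval $\delta/Y_l<x<X_l$. If $\delta<X_1Y_1$, then
for each $x$ one of the two sets is empty, and the integral equals
$\log(X_lY_l/\delta)$. The opposite event has probability $O(\theta^{-1/2})$,
by Markov's inequality for $(\delta/X_1Y_1)^{1/2}$. On that event the error
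is at most $|\log(X_lY_l/\delta)|$, whose $L^2$ norm is $O(\log\theta)$. The
contribution is therefore
$\log\theta+\E\log X_l+\E\log Y_l-\psi(r+1)+o(1)$, and summing over $r$
proves (\ref{gumbel}). For $k=m=n=N$ and unit weights the result is
$-N(\gamma+\frac12+\dots+\frac1N)$, with $\gamma$ Euler's constant. This
special case can also be derived from the identity of \cite{Xu}.

\emph{Dotsenko's truncation.} Appendix A of \cite{D} asserts that the lower
rows of the matrix drop out of the difference between two zero patterns. For
$N=3$ and unit weights, the assertion is that the average with zeros at
$(1,1),(2,1)$ exceeds the average with zeros at $(1,1),(2,2)$ by the mean
minimum of four entries, which is $I_0(4)$. Let $\tilde\rho$ and $\rho$ be
the cover numbers of the two patterns within the upper left $2\times2$ block.
Listing the covers shows that
$\Prob[\tilde\rho\le s]-\Prob[\rho\le s]$ equals $e^{-2x-y}$ for $s=1$ and
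vanishes for all other integers $s$. By (\ref{main}) and (\ref{double}), the
difference of the two averages is
\begin{align}
&\int_0^\infty\!\!\int_0^\infty e^{-2x-y}\,
\Prob\big[\one[3\in A_x]+\one[3\in B_y]+\Pi_{\theta xy}=1\big]\,dx\,dy
\nonumber\\
&\qquad=I_0(4)+I_0(3)-2I_0(6)+I_1(6)\nonumber\\
&\qquad=I_0(4)-\int_0^\infty
\frac{\theta x\,e^{-3x}\,dx}{(1+\theta x)(2+\theta x)^2}.
\end{align}
So the assertion is true for $\theta=0$ and false for every $\theta>0$. In
particular it cannot follow from the symmetry of the rows alone, and
Theorem 1 could not be reached through it.

\section{Appendix A}

Here we prove (A1) and (A2). Fix $\tau$, and call a route \emph{short} if its
length is at most $\tau$. The rate of an arc contains one factor $\eps$ for
each of its ends that is a relay.

A given route from $i$ to $j$ through $r\ge1$ relays has $r+1$ independent
exponential arcs. Their rates are $O(\eps)$, and the product of the rates is
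$a_ib_j\eps^{2r}$. Integrate their joint density over the simplex on which
the total length is at most $t\le\tau$. The resulting probability is at most
\begin{equation}\label{oneroute}
a_ib_j\,\eps^{2r}\,\frac{t^{r+1}}{(r+1)!},
\end{equation}
and at least $1-O(\eps)$ times this value. There are
$L(L-1)\cdots(L-r+1)$ such routes. The expected number of those with length
at most $t$ is therefore bounded by, and converges to,
\begin{equation}\label{mean}
a_ib_j\,\frac{\theta^r\,t^{r+1}}{(r+1)!}.
\end{equation}
These numbers are summable in $r$. Hence the probability that some short
route has more than $R$ relays tends to $0$ as $R\to\infty$, uniformly
in $L$.

Now fix $R$ and $q\ge2$. Consider $q$ distinct routes, each with between $1$
and $R$ relays, of which at least two share a relay. Let their union have $v$
relays. Each of these has an incoming and an outgoing arc in the union. If
each had exactly one of both, a relay would determine the whole route through
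it, and two distinct routes could not share one. So the degrees of the relays
add up to at least $2v+1$. An arc has length at most $\tau$ with probability
at most $\tau$ times its rate, so all $q$ routes are short with probability
$O(\eps^{2v+1})$. There are $O(L^v)=O(\eps^{-2v})$ such $q$-tuples, and
$v\le qR$. Thus
\begin{equation}\label{overlap}
\E\big[\text{number of such $q$-tuples of short routes}\big]=O(\eps).
\end{equation}
Taking $q=2$, and letting first $L\to\infty$ and then $R\to\infty$, proves
(A1).

For (A2), fix numbers $t_{ij}\in[0,\tau]$. Let $N_{ij}$ count the routes from
$i$ to $j$ that have between $1$ and $R$ relays and length at most $t_{ij}$.
A joint factorial moment of the $N_{ij}$ is a sum of probabilities over
tuples of distinct routes. By (\ref{overlap}), the tuples with a shared relay
contribute $o(1)$. In any other tuple the routes have no arc in common, so
their lengths are independent. With prescribed end points and prescribed
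numbers $r_1,\dots,r_q$ of relays, there are $(1+o(1))L^{r_1+\dots+r_q}$ such
tuples. By (\ref{oneroute}), the joint factorial moments therefore tend to
those of independent Poisson variables with means
\[
a_ib_j\sum_{r=1}^R\frac{\theta^r\,t_{ij}^{r+1}}{(r+1)!},
\]
and the $N_{ij}$ converge jointly in law to these variables. The direct arcs
from sources to sinks are independent of all the $N_{ij}$. For
$(i,j)\notin Z$ the direct arc exceeds $t_{ij}$ with probability
$\exp(-a_ib_jt_{ij})$, which supplies the term $r=0$. Letting $L\to\infty$
and then $R\to\infty$, we find that the probability that $D_{ij}>t_{ij}$ for
all $(i,j)\notin Z$ tends to
\begin{equation}
\prod_{(i,j)\notin Z}\exp\Big(-a_ib_j\sum_{r=0}^\infty
\frac{\theta^r\,t_{ij}^{r+1}}{(r+1)!}\Big)
=\prod_{(i,j)\notin Z}S_\theta(t_{ij})^{a_ib_j}.
\end{equation}
Since $\tau$ is arbitrary, this proves (A2).

\section{Appendix B}

Here we assume (\ref{form}) and prove that $S=S_\theta^\lambda$. Put
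\[
\Lambda=-\log S,\qquad T=\sup\{t:S(t)>0\}>0,\qquad
M(\alpha)=\int_0^\infty S(t)^\alpha\,dt .
\]
Since $S(t)<1$ for $t>0$ and the mean is finite, $M(\alpha)\to0$ as
$\alpha\to\infty$.

Both parts use the following observation. Suppose that $K(\alpha,\beta)$ has
the form of the right side of (\ref{form}), and that
$0\le K(\alpha,\beta)\le2\min(M(\alpha),M(\beta))$. The combination
\[
K(\alpha,\beta)-K(\alpha+l,\beta)-K(\alpha,\beta+l)+K(\alpha+l,\beta+l)
\]
depends only on $\alpha+\beta$ and $l$. Letting $l\to\infty$, we see that
\begin{equation}\label{hankel}
K(\alpha,\beta)\ \text{depends only on}\ \alpha+\beta .
\end{equation}

\noindent{\bf The matrix with one zero.} This is the $2\times2$ pattern that
also appears in Appendix B of \cite{D}:
\begin{equation}
\begin{array}{|c|c|}
\hline 0&z\\ \hline y&x\\ \hline
\end{array}
\end{equation}
The entry $z$ has tail $S^\alpha$, and $x,y$ have tail $S^\beta$. The minimum
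energy is
\[
\min(x,y+z)=\min(x,y)+\min\big((x-y)_+,z\big).
\]
The average of the first term depends only on $\beta$. So (\ref{hankel})
applies to the average of the second term, which is
\begin{equation}
K(\alpha,\beta)=\int_0^T S(t)^{\alpha+\beta}\,h_\beta(t)\,dt,\qquad
h_\beta(t)=\E\bigg[\Big(\frac{S(t+y)}{S(t)}\Big)^{\beta}\bigg]\in(0,1].
\end{equation}
The equalities $K(\alpha,\beta)=K(\alpha+\beta-1,1)$, $\alpha\ge1$, say that
the finite signed measure $S^{\beta+1}(h_\beta-h_1)\,dt$ on $(0,T)$
annihilates every polynomial in $S$. Hence
\begin{equation}\label{level}
\int_{\{0<t<T:\ S(t)\in B\}}S^{\beta+1}\,(h_\beta-h_1)\,dt=0
\qquad\text{for every Borel set }B .
\end{equation}

First we show that $S$ is strictly decreasing on $(0,T)$. Otherwise some
level set $\{S=s\}$ with $0<s<1$ is an interval of positive length, with a
finite right end $t_1$. At its interior points,
$h_\beta(t)\ge\Prob(y<t_1-t)\to1$ as $\beta\to\infty$. By (\ref{level}) with
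$B=\{s\}$, we get $h_1(t)=1$ for almost every $t$ in the interval. For each
such $t$, a sample from the distribution is almost surely at most $t_1-t$.
Letting $t\uparrow t_1$ shows that the distribution is concentrated at $0$,
which we excluded.

It now follows from (\ref{level}) that $h_\beta(t)=h_1(t)$ for all $\beta$
and all $t$ in a set $G$ of full measure in $(0,T)$. For $u\ge0$ let
$Q(u)=\inf\{s\ge0:\Lambda(s)>u\}$. Then $Q(\Lambda(s))=s$ for $0\le s<T$, and
$y$ is distributed as $Q$ evaluated at an exponential variable of rate
$\beta$. Fix $t\in G$ and put
\[
\varphi(u)=u+\Lambda(t+Q(u))-\Lambda(t)\in[0,\infty].
\]
The equalities $h_\beta(t)=h_1(t)$ read
\begin{equation}
\int_0^\infty e^{-\beta\varphi(u)}\,du=\frac{h_1(t)}{\beta},
\qquad\beta=1,2,\dots
\end{equation}
A measure on $[0,\infty)$ is determined by finite values of its Laplace
transform at the positive integers. So $\varphi$ maps Lebesgue measure on
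$\{\varphi<\infty\}$ to $h_1(t)$ times Lebesgue measure on $[0,\infty)$. The
set $\{\varphi<\infty\}$ is an interval starting at $0$ and has infinite
length, so $\varphi$ is finite everywhere. Since $Q(u)\to T$ as $u\to\infty$
and $t>0$, this forces $T=\infty$. As $\varphi$ is strictly increasing, the
set $\{\varphi\le\varphi(u)\}$ is $[0,u]$, and so $u=h_1(t)\varphi(u)$. With
$\kappa=1/h_1-1$ this means
\begin{equation}\label{linear}
\Lambda(t+Q(u))=\Lambda(t)+\kappa(t)\,u\qquad(t\in G,\ u\ge0).
\end{equation}
Here $\kappa(t)>0$, because $\Lambda$ is strictly increasing. So $Q$ is
injective, that is, $\Lambda$ is continuous and $\Lambda(0)=0$. Setting
$u=\Lambda(s)$ gives
\[
\Lambda(t+s)=\Lambda(t)+\kappa(t)\Lambda(s),
\]
a classical functional equation for the Gompertz law (see \cite{MO}). To
solve it, exchange $s,t\in G$. This shows that $\kappa=1+\eta\Lambda$ on $G$
for a constant $\eta$, and $\eta\ge0$ because $\kappa>0$ and $\Lambda$ is
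unbounded. By continuity,
\begin{equation}
\Lambda(s+t)=\Lambda(s)+\Lambda(t)+\eta\,\Lambda(s)\Lambda(t)
\qquad(s,t\ge0).
\end{equation}
If $\eta=0$, then $\Lambda(t)=\lambda t$. If $\eta>0$, then $1+\eta\Lambda$
is continuous, increasing and multiplicative, so it equals $e^{\theta t}$
with $\theta>0$. In both cases $S=S_\theta^\lambda$, which proves (a).

\noindent{\bf The matrix without zeros.} Let $f$ be the density. The
differences $\Delta_\alpha=J_{11}-J_{12}$ and $\Delta'_\beta=J_{21}-J_{22}$
are independent and symmetric, so
\begin{align*}
\E\,C_2(J)&=M(\alpha)+M(\beta)-\tfrac12\,\E|\Delta_\alpha-\Delta'_\beta|\\
&=M(\alpha)+M(\beta)-\tfrac12\,\E\max(|\Delta_\alpha|,|\Delta'_\beta|).
\end{align*}
Thus (\ref{hankel}) applies to
\begin{equation}\label{K}
K(\alpha,\beta)=\E\min(|\Delta_\alpha|,|\Delta'_\beta|)
=\E|\Delta'_\beta|-\E\big(|\Delta'_\beta|-|\Delta_\alpha|\big)_+ .
\end{equation}
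We shall let $\beta\to\infty$ to read off the density of $\Delta_\alpha$ at
the origin. The entries of the first row have the square-integrable density
$\alpha S^{\alpha-1}f$. Hence $\Delta_\alpha$ has a bounded continuous
density, whose value at $0$ is
\begin{equation}\label{p}
p_\alpha=\alpha^2\int_0^T S^{2\alpha-2}f^2\,dt .
\end{equation}
It follows that $r^{-2}\,\E(r-|\Delta_\alpha|)_+$ is bounded for $r>0$ and
tends to $p_\alpha$ as $r\to0$.

Let $w_\beta=\E[(\Delta'_\beta)^2]$. Since $tS(t)\le M(1)$, the tail $S^2$
has a finite second moment, and $w_\beta$ is bounded for $\beta\ge2$. For
every $\delta\in(0,T)$, the density $\beta S^{\beta-1}f$ is at least
$S(\delta)^\beta f$ on $(0,\delta)$ and at most
$\beta S(\delta)^{\beta-2}Sf$ on $(\delta,T)$. Therefore
\[
w_\beta\ge C_1\,S(\delta)^{2\beta},\qquad
\E\big[(\Delta'_\beta)^2;\,|\Delta'_\beta|>\delta\big]
\le C_2\,\beta\,S(\delta)^{\beta},
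\]
with positive constants $C_1,C_2$ that depend on $\delta$ but not on $\beta$.
The first bound, with $\delta$ arbitrarily small, shows that
$w_\beta^{1/\beta}\to1$. For each fixed $\delta$, the second bound is then
$o(w_\beta)$. Conditioning on $\Delta'_\beta$, we conclude that for fixed
$\alpha$ and $\beta\to\infty$,
\begin{equation}
\E\big(|\Delta'_\beta|-|\Delta_\alpha|\big)_+=w_\beta\,(p_\alpha+o(1)).
\end{equation}
Put $d_\alpha=p_{\alpha+1}-p_\alpha$. By (\ref{K}),
$K(\alpha,\beta)-K(\alpha+1,\beta)=w_\beta(d_\alpha+o(1))$. By
(\ref{hankel}), the left side has the same value at $(\alpha+1,\beta)$ as at
$(\alpha,\beta+1)$. Hence
\[
w_\beta\,(d_{\alpha+1}+o(1))=w_{\beta+1}\,(d_\alpha+o(1)).
\]
If $d_\alpha\ne d_{\alpha+1}$, then $w_{\beta+1}/w_\beta$ or its inverse
would converge to a limit other than $1$, contradicting
$w_\beta^{1/\beta}\to1$. So $p_\alpha$ is an affine function of $\alpha$.
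Write it as $p_\alpha=\lambda\alpha/2+\theta/4$, with $\lambda$ and $\theta$
real. The substitution $s=S(t)$ gives
\[
\int_0^T S^{2\alpha-1}(\lambda+\theta\Lambda)\,f\,dt
=\frac{\lambda}{2\alpha}+\frac{\theta}{4\alpha^2}
=\frac{p_\alpha}{\alpha^2}.
\]
Comparing with (\ref{p}), we see that the finite signed measure
$[f-S(\lambda+\theta\Lambda)]f\,dt$ annihilates every polynomial in $S^2$.
Since $S^2$ maps $(0,T)$ homeomorphically onto $(0,1)$, this measure
vanishes. As $f>0$ and $\Lambda'=f/S$, we obtain
\begin{equation}
\Lambda'=\lambda+\theta\Lambda\qquad\text{almost everywhere on }(0,T).
\end{equation}
The function $\Lambda$ is locally absolutely continuous on $[0,T)$, vanishes
at $0$, and tends to $\infty$ at $T$. This is possible only if $\lambda>0$,
$\theta\ge0$ and $T=\infty$. Then $S=S_\theta^\lambda$, which proves (b).

\begin{thebibliography}{99}

\bibitem{MP} M.~M\'ezard and G.~Parisi, Replicas and optimization,
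J. Physique Lett. {\bf 46} (1985) 771--778.

\bibitem{Al} D.~Aldous, The $\zeta(2)$ limit in the random assignment
problem, Random Struct. Alg. {\bf 18} (2001) 381--418.

\bibitem{P} G.~Parisi, A conjecture on random bipartite matching,
arXiv:cond-mat/9801176.

\bibitem{D} Vik.~S.~Dotsenko, Exact solution of the random bipartite matching
model, arXiv:cond-mat/9911477 (1999).

\bibitem{W11} J.~W\"astlund, The blind passenger and the assignment problem,
Combin. Probab. Comput. {\bf 20} (2011) 467--480.

\bibitem{LW} S.~Linusson and J.~W\"astlund, A proof of Parisi's conjecture on
the random assignment problem, Probab. Theory Relat. Fields {\bf 128} (2004)
419--440.

\bibitem{NPS} C.~Nair, B.~Prabhakar and M.~Sharma, Proofs of the Parisi and
Coppersmith--Sorkin random assignment conjectures, Random Struct. Alg.
{\bf 27} (2005) 413--444.

\bibitem{CS} D.~Coppersmith and G.~B.~Sorkin, Constructive bounds and exact
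expectations for the random assignment problem, Random Struct. Alg. {\bf 15}
(1999) 113--144.

\bibitem{BCR} M.~W.~Buck, C.~S.~Chan and D.~P.~Robbins, On the expected value
of the minimum assignment, Random Struct. Alg. {\bf 21} (2002) 33--58.

\bibitem{W05} J.~W\"astlund, A proof of a conjecture of Buck, Chan, and
Robbins on the expected value of the minimum assignment, Random Struct. Alg.
{\bf 26} (2005) 237--251. See also Theorems 3.1 and 9.1 of the preprint by
S.~Linusson and J.~W\"astlund, arXiv:math/0307357.

\bibitem{W26} J.~W\"astlund, Moment generating functions in combinatorial
optimization: Bipartite matching, arXiv:2602.07563.

\bibitem{Xu} Y.~Xu, Random matching between distinct distributions in two
dimensions, arXiv:2610.40509, Theorem 2.

\bibitem{W06} J.~W\"astlund, Random assignment and shortest path problems,
Fourth Colloquium on Mathematics and Computer Science, DMTCS Proceedings
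(2006).

\bibitem{LW07} S.~Linusson and J.~W\"astlund, Completing a
$(k-1)$-assignment, Combin. Probab. Comput. {\bf 16} (2007) 621--629.

\bibitem{Ja} S.~Janson, One, two and three times $\log n/n$ for paths in a
complete graph with random weights, Combin. Probab. Comput. {\bf 8} (1999)
347--361.

\bibitem{MO} A.~W.~Marshall and I.~Olkin, {\it Life Distributions}, Springer,
New York, 2007.

\end{thebibliography}

\end{document}
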